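# Sharp significance levels for biclusters in random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bicluster in a matrix of symbols is a submatrix whose rows are all equal. We study the probability that an $n\times m$ matrix generated by a fixed memoryless source contains a bicluster with $r$ rows and $c$ columns. This probability has two natural union bounds, one over sets of rows and one over patterns on sets of columns. If $\lambda$ is the smaller bound, we prove that the probability is $(1+o(1))(1-e^{-\lambda})$ as $\min\{n,m\}\to\infty$. The estimate is uniform over $2\le r\le(1-\delta)n$ and $1\le c\le(1-\delta)m$, for any fixed $\delta>0$, and it requires no relation between $n$ and $m$. In this range it replaces an upper bound of Lonardi, Szpankowski and Yang with the asymptotic distribution and with asymptotically exact $p$-values.

## 1 Introduction

Biclustering is the search for a group of rows of a data matrix that behave alike on a group of columns. In discretized gene expression data, for instance, one looks for genes that are in the same states across some of the samples. Since the number of candidate submatrices is enormous, sizeable biclusters also occur in pure noise. To interpret a reported bicluster, one needs the probability that a random matrix contains one of the same dimensions.

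Lonardi, Szpankowski and Yang [7] studied the largest number $\mathbf C_r$ of columns in a bicluster with $r$ rows of a random $n\times m$ matrix. Let $P_r$ be the probability that $r$ random symbols coincide. Their main statistical result (Theorem 2 of [7]) states that, with high probability,
$$\mathbf C_r\le C_{\max}=mP_r+\sqrt{2P_r(1-P_r)\,m\,F(n,r)}.$$
Here $F(n,r)=r\log n$ for $r=o(n)$, and $F(n,r)=nH(\alpha)$ for $r=\alpha n$, where $H$ is the binary entropy. They also claim, without proof, that the bound is asymptotically attained. Their argument uses a normal approximation, and we shall see that the bound needs a restriction on the parameters.

Later work has treated particular shapes. Park and Szpankowski [8] found the leading order of the largest square bicluster and of the largest area. For submatrices of ones in a binary matrix, Sun and Nobel [10] proved three-point concentration for the largest square, with extensions to fixed aspect ratios.

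The closest distributional results concern common neighbors in the random graph $G(n,p)$. Rodionov and Zhukovskii [9] proved a Gumbel law for the largest common neighborhood of $k$ vertices, for fixed $k$ in the range $np^k\gg\log^3n$. Isaev *et al.* [5] extended it to slowly growing $k$. Both papers allow $p$ to vary with $n$, whereas our source is fixed. Related Gumbel laws are known for random tensors of fixed order [6] and for Gaussian fields indexed by pairs [4].

We give one formula that covers the Gaussian range, the logarithmic range, biclusters with linearly many rows, and the transitions between them. It applies when the bicluster has at least two rows and omits a fixed fraction of the rows and of the columns. Its error is relative, so it remains accurate for very small $p$-values.

Several tools are borrowed. We use the Chen–Stein method [1, 2] and the binomial inequalities of Alfers and Dinges, in the form proved by Zubkov and Serov [11]. When one side of the bicluster is bounded, we discard selections that have an atypical proper subset. This idea comes from [9], and we implement it through a strict form of Han's inequality [3]. The additional ingredients are estimates for overlapping selections of growing size, and a proof that one of the two union bounds always gives the correct Poisson parameter.

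Section 2 defines the problem. Section 3 states the main theorem and three consequences. The proofs are in the Appendix.

## 2 Notations and problem definition

Fix an alphabet $\Sigma$ of size $a\ge2$ and probabilities $p_i>0$, $i\in\Sigma$. The entries of $X\in\Sigma^{n\times m}$ are independent with this distribution. Also fix a nonempty set $\Sigma_0\subseteq\Sigma$ of *allowed* symbols.

A column is *clean* for a set $R$ of rows if its entries in $R$ all equal one allowed symbol. An $r\times c$ *bicluster* consists of $r$ rows and $c$ columns that are clean for them. The choice $\Sigma_0=\Sigma$ is the model of [7, 8], and $\Sigma_0=\{1\}$ gives submatrices of ones.

Let $\mathbf C_r$ be the maximum number of clean columns over all sets of $r$ rows. The problem is to estimate $\Pr\{\mathbf C_r\ge c\}$. Put
$$q=\max_{i\in\Sigma_0}p_i<1,\qquad P_r=\sum_{i\in\Sigma_0}p_i^r,\qquad T(M,P,h)=\Pr\{\mathrm{Bin}(M,P)\ge h\}.$$
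Note that $q^r\le P_r\le q^{r-1}$. Write $p(w)$ for the probability of a word $w$, and define
$$\lambda_R=\binom nrT(m,P_r,c),\qquad \lambda_C=\binom mc\sum_{w\in\Sigma_0^c}T(n,p(w),r),\qquad \lambda=\min\{\lambda_R,\lambda_C\}.$$
Thus $\lambda_R$ is the expected number of $r$-sets of rows with at least $c$ clean columns. Likewise, $\lambda_C$ is the expected number of allowed patterns on $c$ columns that occur in at least $r$ rows. Grouping words by letter counts reduces its sum to at most $(c+1)^{a-1}$ terms. By the union bound, $\Pr\{\mathbf C_r\ge c\}\le\lambda$.

Logarithms are natural, $f\gg g$ means $f/g\to\infty$, and "whp" means with probability tending to one. We write
$$D(\beta\|P)=\beta\log\frac\beta P+(1-\beta)\log\frac{1-\beta}{1-P}.$$

## 3 Statistical analysis

The main result shows that the smaller union bound determines the distribution.

**Theorem 1** *Fix the source, $\Sigma_0$ and $\delta\in(0,1)$. As $\min\{n,m\}\to\infty$,*
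$$\Pr\{\mathbf C_r\ge c\}=(1+o(1))\left(1-e^{-\lambda}\right),$$
*uniformly over integers $2\le r\le(1-\delta)n$ and $1\le c\le(1-\delta)m$.*

In particular, a bicluster in this range with $\lambda\to0$ has $p$-value $(1+o(1))\lambda$. We do not obtain an explicit rate for the error.

Both union bounds are needed. Take a uniform binary source with $\Sigma_0=\Sigma$ and $m=n$. For $r=2$ the transition occurs at $c\sim n/2$, where $\lambda_C$ is exponentially large. For $c=1$ it occurs at $r\sim n/2$, where $\lambda_R$ is exponentially large. Some restriction near the boundary is also needed. If $r=n$ then $\lambda\le1$, although the probability tends to one when $m$ is large enough.

For the consequences, put $\mu=mP_r$ and $\Lambda=\log\binom nr$. The first one concerns the range in which $C_{\max}$ has the correct form.

**Corollary 1** *Let $n\to\infty$, $2\le r\le(1-\delta)n$ and $\mu\gg\Lambda$. Define $c_*>\mu$ and $\rho$ by*
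$$mD(c_*/m\,\|\,P_r)=\Lambda-\tfrac12\log(4\pi\Lambda),\qquad \rho=\sqrt{\frac{\mu(1-P_r)}{2\Lambda}}.$$
*Then $\Pr\{\mathbf C_r\le c_*+y\rho\}\to\exp(-e^{-y})$ for every real $y$. In particular,*
$$\frac{\mathbf C_r-\mu}{\sqrt{2\mu(1-P_r)\Lambda}}\to1\quad\text{in probability}.$$

When $\mu\gg\Lambda$, this proves the claim of [7], in the form $(\mathbf C_r-\mu)/(C_{\max}-\mu)\to1$, for $r=n^{o(1)}$ and for $r\sim\alpha n$. For $r\sim n^\gamma$ with $0<\gamma<1$, the limit is instead $\sqrt{1-\gamma}$. For small $\mu$ the bound $C_{\max}$ can fail. If $\Sigma_0=\Sigma$, $m=n$ and $r=\lfloor n/a\rfloor$, then $C_{\max}\to0$, while $\mathbf C_r\ge1$ by the pigeonhole principle.

As an illustration, for two rows of a uniform binary $256\times256$ matrix, $c_*$ lies between 159 and 160. Table 2 of [7] reports 160 observed columns against a prediction of about 165.7.

In the opposite range the fluctuations almost disappear.

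**Corollary 2** *Let $n\to\infty$, $\log m=\Theta(\log n)$, $2\le r\le(1-\delta)n$ and $\mu=o(\Lambda)$. Then there are deterministic integers $c_0=c_0(n,m,r)$ such that $\mathbf C_r\in\{c_0,c_0+1\}$ whp.*

The last consequence concerns the largest area, the subject of Theorem 3 of [7].

**Corollary 3** *Let $\Sigma_0=\Sigma$ and $m=n\to\infty$. Let $r_*$ be the largest positive integer that maximizes $rP_r$. Then the largest area of a bicluster is $r_*\mathbf C_{r_*}$ whp. Hence it equals $n$ whp if $r_*=1$, and otherwise it has the Gumbel limit given by Corollary 1.*

# Appendix

## Proofs

A uniform limit holds if every sequence of parameters has a subsequence along which it holds. We therefore pass to subsequences freely, and assume that each nonnegative quantity under discussion has a limit in $[0,\infty]$. Implied constants may depend on the source, on $\delta$ and on the sequence.

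### A.1 Probes

We treat the two counts together. Let $\xi_1,\dots,\xi_M\in\Sigma^N$ be independent vectors generated by the source. A *probe* $t$ has a support $S_t\subseteq\{1,\dots,N\}$ of size $s$, and an event $A_t\subseteq\Sigma^N$ determined by those coordinates. We use two families.

- The *row family*, for $s\ge2$, has one probe for each support. The event $A_t$ says that all coordinates in $S_t$ equal one allowed symbol. Put $P=P_s$ and $\nu=1$.
- The *column family*, for $s\ge1$, uses the $\nu$ allowed symbols of probability $q$. It has one probe for each support and each word of length $s$ in these symbols. The event $A_t$ says that the vector reads this word on $S_t$. Put $P=q^s$.

Each family has $L=\binom Ns\nu^s$ probes, with $\Pr(A_t)=P\in[q^s,q^{s-1}]$. Assume $s\le(1-\delta)N$, so that
$$\delta s\le s\log(N/s)\le\log L\le s\log(aN).\tag{1}$$
For an integer $1\le h\le(1-\delta)M$, define
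$$Z_t=\#\{i:\xi_i\in A_t\},\quad Y_t=\mathbf 1\{Z_t\ge h\},\quad W=\sum_tY_t,\quad \tau=\mathbf EY_t,\quad\lambda_0=L\tau.$$
Put $\beta=h/M$, $b=\log(1/\beta)\ge\delta$ and $U=\beta/P$. Let $I=MD(\beta\|P)$ if $\beta>P$, and $I=0$ otherwise.

Let $\Phi$ be the standard normal distribution function, and set
$$\Psi(z)=1-\Phi\left(\operatorname{sgn}(z-MP)\sqrt{2MD(z/M\|P)}\right).$$
The theorem of [11] gives $\tau\ge\Psi(h)$, and also $\tau\le\Psi(h-1)$ when $h\ge2$. With the Chernoff bound, this yields
$$\tau\le e^{-I}=O\big(\tau\sqrt{1+I}\big),\tag{2}$$
where the constant is absolute. Since $(1-\beta)\log(1-\beta)\ge-\beta$, we also have
$$h(\log U-1)\le I\le h\max\{\log U,0\}.\tag{3}$$
When $\beta>P$, define the likelihood ratio $\ell(1)=\beta/P$, $\ell(0)=(1-\beta)/(1-P)$, and put $\ell_t=\ell(\mathbf 1_{A_t})$. Then
$$Y_t\le e^{-I}\prod_{i=1}^M\ell_t(\xi_i).\tag{4}$$

Probes with disjoint supports are independent. Two probes *conflict* if $A_t\cap A_{t'}=\emptyset$. In that case, given $Z_t=z$, the variable $Z_{t'}$ is $\mathrm{Bin}(M-z,P/(1-P))$. This is stochastically decreasing in $z$, so $\mathbf EY_tY_{t'}\le\tau^2$.

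Every other pair of distinct probes shares $k$ coordinates for some $1\le k<s$. We call them *$k$-neighbors*, and write
$$x=k/s,\qquad j=\min\{k,s-k\}.$$
For such a pair, $\Pr(A_t\cap A_{t'})$ is $P_{2s-k}$ or $q^{2s-k}$. It lies between $P^2$ and $q^{s-k}P\le P^{2-x}$. Thus the correlation $\sigma$ of the two events satisfies
$$0\le\sigma\le q^{s-k},\qquad \sigma\le\sigma_x:=\frac{P^{1-x}-P}{1-P}\le P^{1-x}.\tag{5}$$

The number of $k$-neighbors of a probe is
$$\binom sk\binom{N-s}{s-k}\nu^{s-k}\le(es^2)^jL^{1-x}.\tag{6}$$
Indeed, $\binom sk\le s^j$. The second binomial coefficient is at most $N^{s-k}$ and at most $\binom Ns(s/N)^k$. Since $(N/s)^s\le\binom Ns\le(eN/s)^s$, it is at most $\min\{s^{s-k},e^k\}\binom Ns^{1-x}$.

### A.2 Pairs of probes

Take $M$ independent pairs $(B_i,B_i')$ of Bernoulli$(P)$ variables with correlation $\sigma\in[0,1]$. Let $f(\sigma)$ be the probability that both $\sum B_i$ and $\sum B_i'$ are at least $h$.

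Expand the threshold indicator in the orthonormal product basis for the Bernoulli measure. This gives $f(\sigma)=\sum_df_d\sigma^d$, where $f_d\ge0$ is the sum of the squared coefficients of degree $d$. Hence $f$ is nondecreasing and convex, and $\log f$ is convex in $\log\sigma$. Also $f(0)=\tau^2$ and $f(1)=\tau$.

**Lemma 1** *(a) If $P\le1/2$ and $\beta>P$, then $f(\sigma)\le\exp(-2I+4\sigma UI)$.*

*(b) Put $G=\min\{I/2,hb\}$. There is $\varepsilon=\varepsilon(\delta)\in(0,1/2)$ such that, whenever $s$ is large enough in terms of $q$ and $\delta$, all $k$-neighbors satisfy*
$$\mathbf EY_tY_{t'}\le\exp\big(-(2-x)I-\varepsilon jG/s\big).$$

**Proof** Part (b) is trivial if $I=0$, so assume $\beta>P$. Put
$$g(B)=\mathbf E[\ell(B')\mid B]=1+\sigma(\ell(B)-1).$$
By (4), $\Pr\{\sum B_i'\ge h\mid B_1,\dots,B_M\}\le e^{-I}\prod g(B_i)$. The ratio $g/\ell=\sigma+(1-\sigma)/\ell$ is no larger at 1 than at 0. So on the event $\sum B_i\ge h$,
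$$\prod g(B_i)\le e^{-I}g(1)^hg(0)^{M-h}\prod\ell(B_i).$$
Taking expectations gives
$$f(\sigma)\le e^{-2I}g(1)^hg(0)^{M-h}.\tag{7}$$

(a) By $\log(1+z)\le z$, the logarithm of $g(1)^hg(0)^{M-h}$ is at most $M\sigma(\beta-P)^2/(P(1-P))$. This is at most $4\sigma UI$, because
$$D(\beta\|P)=\int_P^\beta\frac{\beta-z}{z(1-z)}\,dz\ge\frac{(\beta-P)^2}{2\beta}.$$

(b) Choose $\varepsilon\in(0,1/2)$ such that
$$\min\{2\sqrt\beta,\,1-\delta/2\}\le e^{-\varepsilon(2b+1)}\quad\text{for all }0<\beta\le1-\delta.$$
This is possible since the negative logarithm of the left side is bounded away from zero and grows linearly in $b$. We claim that
$$f(\sigma)\le\exp\big(-(2-x)I-xG\big)\tag{8}$$
in two situations: (i) $1/s\le x\le\varepsilon$ and $\sigma=\sigma_x$; (ii) $x=\varepsilon$ and $\sigma=P^{1-\varepsilon}$.

Suppose $\beta\le P^{2\varepsilon}$. In both situations $4\sigma U\le4P^\varepsilon\le1/(2s)\le x/2$ for large $s$. So (8) follows from (a).

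Suppose $\beta>P^{2\varepsilon}$. For large $s$ we have $P^\varepsilon\le\min\{\sqrt\beta,\delta/2\}$, and hence $\beta+P^\varepsilon\le e^{-\varepsilon(2b+1)}$. In situation (ii), $g(1)\le P^{-\varepsilon}(\beta+P^\varepsilon)$. In situation (i), we have $\sigma_x(U-1)\le\beta(P^{-x}-1)$, and Jensen's inequality gives
$$g(1)\le P^{-x}\big(\beta+(1-\beta)P^x\big)\le P^{-x}\big(\beta+(1-\beta)P^\varepsilon\big)^{x/\varepsilon}.$$
In both situations, therefore, (3) yields
$$h\log g(1)\le xh\big(\log(1/P)-2b-1\big)\le xI-xhb.$$
Since $g(0)\le1$, (7) proves (8).

For $x\le\varepsilon$, the lemma follows from (5) and situation (i). For $x>\varepsilon$, interpolate $\log f$ in $\log\sigma$ between situation (ii) and $f(1)\le e^{-I}$. The weight of the first point is $(1-x)/(1-\varepsilon)$, so
$$f(P^{1-x})\le\exp\big(-(2-x)I-\varepsilon(1-x)G\big).$$
Now apply (5) again. □

### A.3 Poisson approximation

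Call a sequence $(N,M,s,h)$ *admissible* if $N\to\infty$, the bounds $s\le(1-\delta)N$ and $1\le h\le(1-\delta)M$ hold for some fixed $\delta>0$, and one of the following holds:

- $s$ is bounded;
- $s\to\infty$, $h\ge\sqrt s$, and either $h\log(M/h)\gg s\log s$ or $h\gg\log N$.

**Lemma 2** *Along an admissible sequence, both families satisfy*
$$\Pr\{W>0\}=(1+o(1))(1-e^{-\lambda_0}).$$

**Proof** We begin with a sufficient condition. Suppose there are indicators $J_t\le Y_t$, with $J_t$ determined by the coordinates in $S_t$, such that uniformly in $t$
$$\mathbf EJ_t=(1-o(1))\tau,\qquad\sum_{t'\text{ neighbor of }t}\big(\mathbf EJ_tJ_{t'}-\tau^2\big)_+=o\big(\tau(1+\lambda_0)\big).\tag{9}$$
Then $W'=\sum J_t$ has $\mathbf EW'\sim\lambda_0$ and $\mathbf EW'^2\le(1+o(1))(\lambda_0+\lambda_0^2)$. Hence
$$(1-o(1))\frac{\lambda_0}{1+\lambda_0}\le\Pr\{W>0\}\le\min\{1,\lambda_0\}.$$
So (9) suffices when $\lambda_0\to0$ or $\lambda_0\to\infty$.

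It also suffices when $\lambda_0=\Theta(1)$ and $s^2=o(N)$. Each $J_t$ is independent of the collection of indicators whose supports avoid $S_t$. The Chen–Stein bound [1] therefore gives
$$\big|\Pr\{W'=0\}-e^{-\mathbf EW'}\big|\le\sum_{S_t\cap S_{t'}\ne\emptyset}\mathbf EJ_t\,\mathbf EJ_{t'}+\sum_{\substack{S_t\cap S_{t'}\ne\emptyset\\t\ne t'}}\mathbf EJ_tJ_{t'}\le\frac{2\lambda_0^2s^2}N+o(1).$$
Moreover, $\Pr\{W\ne W'\}\le\mathbf E(W-W')=o(1)$.

We now distinguish three cases.

**Case 1: $s$ is constant.** It is enough to verify (9). If $s=1$ there are no neighbors. If $I$ is bounded, then $\tau$ is bounded below and each probe has $o(L)$ neighbors. In either case $J_t=Y_t$ works. Assume then that $s\ge2$ and $I\to\infty$. Note that $P$ is now fixed.

For $K\subseteq S_t$, let $\ell_{t,K}$ be the conditional expectation of $\ell_t$ given the coordinates in $K$. By symmetry, $D_k=\mathbf E[\ell_{t,K}\log\ell_{t,K}]$ depends only on $k=|K|$. It is the relative entropy of a marginal of the tilted law with density $\ell_t$, with respect to the product law. We have $D_0=0$ and $D_s=I/M$. By submodularity of entropy, $D_k$ is convex in $k$.

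The tilted law is not a product law. To see this, take $z\in A_t$, and let $z^1,z^2,z^{12}$ result from changing the first, the second, or both of two coordinates in $S_t$. Then $z^1,z^2\notin A_t$, so
$$\ell_t(z)\ell_t(z^{12})\ge\ell(1)\ell(0)>\ell(0)^2=\ell_t(z^1)\ell_t(z^2).$$
Consequently $D_s>sD_1$, and convexity gives $D_k/D_s<k/s=x$ for $0<k<s$.

As $\beta\downarrow P$, a Taylor expansion shows that $D_k/D_s$ tends to the variance of the conditional expectation of $\mathbf 1_{A_t}$, divided by $P(1-P)$. This ratio is the correlation of two $k$-neighbors. It is at most $\sigma_x$, and $\sigma_x<x$ by strict convexity in $x$. By compactness, there is $\eta>0$ such that
$$D_k\le(x-3\eta)D_s\qquad(0<k<s,\ P<\beta\le1-\delta).$$

For $\theta>0$ and $0<z\le1/P$, comparison of second derivatives gives
$$z^{1+\theta}-1-(1+\theta)(z-1)\le\theta(1+\theta)P^{-\theta}(z\log z-z+1).$$
Apply this with $z=\ell_{t,K}$ and take expectations. For a small fixed $\theta$, we obtain
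$$\log\mathbf E\ell_{t,K}^{1+\theta}\le\theta(x-2\eta)D_s.$$

Let $J_t$ indicate that $Y_t=1$ and that $\prod_i\ell_{t,K}(\xi_i)\le e^{(|K|/s-\eta)I}$ for every nonempty proper subset $K$ of $S_t$. By (4) and the identity $\mathbf E\ell_t\ell_{t,K}^\theta=\mathbf E\ell_{t,K}^{1+\theta}$,
$$\mathbf E(Y_t-J_t)\le\sum_Ke^{-I-\theta(|K|/s-\eta)I}\big(\mathbf E\ell_{t,K}^{1+\theta}\big)^M\le2^se^{-I-\theta\eta I}=o(\tau).$$

If $t'$ is a $k$-neighbor and $K=S_t\cap S_{t'}$, then $\ell_{t',K}=\ell_{t,K}$. Conditioning (4) for $t'$ on the coordinates in $S_t$ gives $\mathbf EJ_tJ_{t'}\le\tau e^{-(1-x+\eta)I}$. By (6) and (2), the sum over all neighbors is
$$O\big(\tau\max\{1,Le^{-I}\}e^{-\eta I}\big)=o\big(\tau(1+\lambda_0)\big).$$
This proves (9).

**Case 2: $s\to\infty$ and $\max\{I,\log L\}\gg s\log s$.** If $\lambda_0=\Theta(1)$, then $I\le\log L+O(1)$, and (1) gives $s=N^{o(1)}$. So again it is enough to verify (9). Take $J_t=Y_t$, and put $u=\log L-I$ and $\Gamma=|u|+G$. We first show that
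$$\Gamma/s\gg\log s+\log(1+I).\tag{10}$$

If $G=I/2$, then $\Gamma\ge\frac12\max\{I,\log L\}$. Hence $\Gamma/s\gg\log s$ and $I\le2s(\Gamma/s)$, which give (10).

Suppose $G=hb$. If $hb\gg s\log s$, then $\Gamma\gg s\log s$. Otherwise $h\gg\log N$ by admissibility, and (1) and (3) give
$$\Gamma\ge I+hb-\log L\ge h\big(\log(1/P)-1\big)-s\log(aN)=\Omega(hs)\gg s\log s.$$
Also $\Gamma\ge\delta h$. Considering $h\le s^3$ and $h>s^3$ separately, we get $\Gamma\gg s\log h$. Since $I=O(hs)$ by (3), this proves (10).

Now $(1-x)u\le u_+-j|u|/s$. By (6), Lemma 1(b) and (2), the sum of $\mathbf EY_tY_{t'}$ over the $k$-neighbors of $t$ is at most
$$e^{-I+u_+}\big(es^2e^{-\varepsilon\Gamma/s}\big)^j=O\big((1+I)\tau(1+\lambda_0)\big)\big(es^2e^{-\varepsilon\Gamma/s}\big)^j.$$
Each $j\ge1$ occurs for at most two values of $k$. Summing and applying (10) proves (9).

**Case 3: $s\to\infty$ and $\max\{I,\log L\}=O(s\log s)$.** By (1), $\log N=O(\log s)$. Typical supports may now intersect.

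First suppose that $\lambda_0=O(1)$. Then (1) and (2) give $I\ge\delta s/2$ eventually. From (3) and $h\ge\sqrt s$, we get $\log(8U)=O(\sqrt s\log s)$. Lemma 1(a) gives $f(1/(8U))\le e^{-3I/2}\le\tau e^{-I/3}$. For $1\le d\le s^{3/4}$, monotonicity and log-convexity then yield
$$f(q^{d/2})\le\tau\exp\left(-\frac I3\min\Big\{1,\frac{d\log(1/q)}{2\log(8U)}\Big\}\right)\le\tau e^{-\Omega(ds^{1/4})}.$$
For $d>s^{3/4}$ we have $q^{d/2}\le1/(UI)$. Convexity, Lemma 1(a) and (2) give, uniformly in such $d$,
$$f(q^{d/2})-\tau^2\le q^{d/2}UI\,f\big(1/(UI)\big)=O\big(q^{d/2}UI^2\tau^2\big)=o(\tau^2).$$
Write $d(t,t')=|S_{t'}\setminus S_t|$. At most $(saN)^d=e^{O(d\log s)}$ probes at distance $d$ do not conflict with $t$. Using $L\tau=O(1)$ for the distant probes, we obtain
$$\sum_{t'\ne t\text{ not conflicting with }t}\Big(f\big(q^{d(t,t')/2}\big)-\tau^2\Big)=o(\tau).\tag{11}$$
By (5), this implies (9) with $J_t=Y_t$. That settles the case $\lambda_0\to0$.

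It remains to treat $\lambda_0\to z\in(0,\infty]$. Replace $M$ by a Poisson variable $\Pi_v$ with mean $v$. The multiplicities of the vectors of $\Sigma^N$ become independent, and each $Y_t$ is an increasing function of them. For fixed $y>0$, choose $v_y$ so that $\mathbf EW=y$ in this model. Then $v_yP<h$ eventually.

In this paragraph and the next, $\tau$, $I$, $U$ and $f$ denote the Poisson versions, with $U=h/(vP)$ and $I=h\log U-h+vP$. The pair $(Z_t,Z_{t'})$ is a limit of the Bernoulli sums of Section A.2, with the mean held at $vP$ and with $\sigma=\Pr(A_t\cap A_{t'})/P$. Thus (2), (3), Lemma 1(a) and the convexity properties of $f$ all pass to the limit. We have $\sigma=0$ for conflicting probes. Otherwise $\sigma\le q^{d(t,t')/2}$, including for disjoint supports, where $\sigma=P\le q^{s-1}$. At $v=v_y$ we have $I\sim\log L$, so the derivation of (11) applies. It shows that $\sum_{t\ne t'}\mathbf{Cov}(Y_t,Y_{t'})=o(1)$. For indicators that are increasing functions of independent variables, [2, Chapter 2] gives
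$$d_{TV}\big(W,\mathrm{Poisson}(y)\big)\le\frac{1-e^{-y}}y\big(\mathbf{Var}\,W-y+2L\tau^2\big).$$
The right side is $o(1)$. Hence $\Pr\{W>0\}\to1-e^{-y}$ with $\Pi_{v_y}$ vectors.

To return to a fixed number of vectors, fix $0<y<y'$. For $v\in[v_y,v_{y'}]$ we have $\mathbf Ee^{(Z_t-vP)/\sqrt h}\le e$. Jensen's inequality gives
$$\frac{d\log\tau}{d\log v}=\mathbf E[Z_t-vP\mid Z_t\ge h]\le\sqrt h\,\big(1+\log(1/\tau)\big)\le\sqrt h\,s^2.$$
So $v_{y'}/v_y\ge1+\log(y'/y)/(\sqrt h\,s^2)$. Also $v_y=h/(UP)\ge he^{\Omega(s)}$. By the Chernoff bound, both $\Pr\{\Pi_{v_y}\ge v_{y'}\}$ and $\Pr\{\Pi_{v_{y'}}\le v_y\}$ are at most
$$\exp\left(-\frac{(v_{y'}-v_y)^2}{2v_{y'}}\right)\le\exp\big(-e^{\Omega(s)}\big)=o(1/L).$$

The count $W$ is at most $L$ and is nondecreasing in the number of vectors. In the original model it follows that:

- if $M\ge v_{y'}$, then $\lambda_0\ge y-o(1)$ and $\Pr\{W>0\}\ge1-e^{-y}-o(1)$;
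- if $M\le v_y$, then $\lambda_0\le y'+o(1)$ and $\Pr\{W>0\}\le1-e^{-y'}+o(1)$.

The bounds on $\lambda_0$ show that eventually $M>v_y$ for each fixed $y<z$, and $M<v_y$ for each fixed $y>z$. The probability bounds then give $\Pr\{W>0\}\to1-e^{-z}$. □

### A.4 Proof of Theorem 1

**Step 1: one orientation is admissible.** Along a subsequence, at least one of the following holds:

- (R) $(n,m,r,c)$ is admissible;
- (C) $(m,n,c,r)$ is admissible, $r\to\infty$ and $c\le r^2$.

If $r$ is bounded, (R) holds. So let $r\to\infty$. If $c\ge r^2$, then $c\log(m/c)\ge\delta r^2$, and (R) holds. If $c\le\sqrt r$, then (C) holds in the same way.

Finally, let $\sqrt r<c<r^2$. If $c\gg\log n$, then (R) holds. Otherwise $\log n=\Omega(c)$, and $\log r=O(\log c)$ gives $r\log(n/r)=\Omega(rc)\gg c\log c$. Thus (C) holds.

**Step 2: the probability in each orientation.** Under (R), apply Lemma 2 to the row family, with the columns of $X$ as the vectors. This gives
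$$\Pr\{\mathbf C_r\ge c\}\sim1-e^{-\lambda_R}.\tag{12}$$
Under (C), we claim that
$$\Pr\{\mathbf C_r\ge c\}\sim1-e^{-\lambda_C}.\tag{13}$$

Use the column family, with the rows of $X$ as the vectors. It counts only the most probable allowed words, so $\lambda_0\le\lambda_C$ and
$$\Pr\{W>0\}\le\Pr\{\mathbf C_r\ge c\}\le\Pr\{W>0\}+\lambda_C-\lambda_0.$$
If $\lambda_0\to\infty$, Lemma 2 proves (13).

If $\lambda_0$ is bounded, then $T(n,q^c,r)\to0$. It follows that $\kappa:=r-nq^c\ge\sqrt r$ eventually. Otherwise the binomial variance would be $\Omega(r)$, and the central limit theorem would keep this tail bounded away from zero. For $Z\sim\mathrm{Bin}(n,p)$ with $p\le q^c$,
$$\frac{d\log T(n,p,r)}{d\log p}=\frac{\mathbf E[Z-np\mid Z\ge r]}{1-p}\ge\kappa.$$
Integration gives
$$T(n,\zeta p,r)\le\zeta^\kappa\,T(n,p,r)\qquad(0<\zeta\le1,\ p\le q^c).\tag{14}$$
Since $c\le r^2$,
$$\lambda_C\le\lambda_0\Big(\frac1\nu\sum_{i\in\Sigma_0}(p_i/q)^\kappa\Big)^c\le\lambda_0\big(1+e^{-\Omega(\sqrt r)}\big)^c=(1+o(1))\lambda_0.$$
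Lemma 2 again gives (13).

**Step 3: passing to the minimum.** Assume (R). If the theorem fails, then by (12) there is a subsequence on which $\lambda_R\ge(1+\eta)\lambda_C$ for a fixed $\eta>0$, and $\lambda_C\to y<\infty$. If $y=0$, then (12) contradicts the union bound $\Pr\{\mathbf C_r\ge c\}\le\lambda_C$.

If $y>0$, we delete columns. Choose $y_0\in(0,y)$ so small that $1-e^{-(1+\eta)z}>z$ for $0<z\le y_0$. Regard $\lambda_R$ and $\lambda_C$ as functions of the number of columns. Let $m'<m$ be the largest integer with $\lambda_C(m')\le y_0$. Since $\lambda_C(m)$ is proportional to $\binom mc$,
$$\Big(\frac{m'+1}m\Big)^c\ge\binom{m'+1}c\Big/\binom mc\ge\frac{y_0}{2y}.$$
Thus $m'=\Theta(m)$ and $c\log(m/m')=O(1)$. If $c$ is bounded then $c/m'\to0$, and if $c\to\infty$ then $m'/m\to1$. In both cases $c\le(1-\delta/2)m'$ eventually, and (R) still holds with $m'$ columns. Moreover,
$$\lambda_C(m')=\Big(1-\frac c{m'+1}\Big)\lambda_C(m'+1)\in[\delta y_0/2,\ y_0].$$

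The identity
$$T(m,P,c)=c\binom mc\int_0^Pz^{c-1}(1-z)^{m-c}\,dz$$
shows that $\lambda_R/\lambda_C$ is nonincreasing in $m$. Hence $\lambda_R(m')\ge(1+\eta)\lambda_C(m')$. Applying (12) and the union bound to the smaller matrix gives
$$\lambda_C(m')\ge1-e^{-(1+\eta)\lambda_C(m')}-o(1).$$
This contradicts the choice of $y_0$.

Under (C), delete rows instead. Here $\lambda_R$ is proportional to $\binom nr$, and the same integral identity shows that $\lambda_C/\lambda_R$ is nonincreasing in $n$. Condition (C) survives a change from $n$ to $n'$ with $r\log(n/n')=O(1)$. The argument therefore applies with (13) in place of (12). □

### A.5 Proofs of the corollaries

**Proof of Corollary 1** Put $V=\mu(1-P_r)$ and $I(z)=mD(z/m\|P_r)$. Recall that $P_r\le q<1$. We have $I(\mu)=I'(\mu)=0$, and $I''(z)\sim1/V$ when $z-\mu=o(\mu)$. Hence $c_*-\mu\sim\sqrt{2V\Lambda}=o(\mu)$. Also $\rho\to\infty$, $\rho=o(c_*-\mu)$, and $I'(z)\sim1/\rho$ for $z=c_*+O(\rho)$.

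Let $c=\lfloor c_*+y\rho\rfloor+1$. Both $I(c)$ and $I(c-1)$ equal $\Lambda-\frac12\log(4\pi\Lambda)+y+o(1)$. The two-sided inequality of [11] gives
$$\lambda_R\sim\frac{e^{\Lambda-I(c)}}{\sqrt{4\pi I(c)}}\to e^{-y}.$$

Condition (R) holds. Indeed, $c/m\sim P_r\le q$. If $r\to\infty$, then $c\gg\Lambda\ge\delta r$ and $\log(m/c)=\Omega(r)$. The result follows from (12). □

**Proof of Corollary 2** Suppose the conclusion fails. Then, along a subsequence, there are a fixed $\eta>0$ and integers $c\ge1$ with
$$\Pr\{\mathbf C_r\ge c\}\le1-\eta,\qquad\Pr\{\mathbf C_r\ge c+1\}\ge\eta.$$
We have $D(\frac{1+q}2\|P_r)=\Omega(r)$ and $\log n=o(m)$. The row union bound therefore forces $c\le\frac{1+q}2m$ eventually. So Steps 1 and 2 of Section A.4 apply. We reach a contradiction by showing that one of the union bounds at $c+1$ tends to zero.

Under (R), $\lambda_R=\Theta(1)$ at $c$. By (2) and (3), $c\log(c/\mu)\ge(1-o(1))\Lambda$. Since $\mu=o(\Lambda)$, this forces $c/\mu\to\infty$. The inequality $T(m,P_r,c+1)\le\frac{\mu}{c+1}T(m,P_r,c)$ now shows that $\lambda_R\to0$ at $c+1$.

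Under (C), $\lambda_C=\Theta(1)$ at $c$, and $\kappa=r-nq^c\ge\sqrt r$. If $r=O(\log m)$, then $nq^c<r$ gives $c=\Omega(\log n)=\Omega(r)$. Also $c\le r^2$ gives $\log(m/c)\sim\log m$. So (R) holds too, and this case has been treated.

It remains to consider $r\gg\log m$. If $\kappa=O(\log m)$, then
$$nD(r/n\|q^c)\le\frac{\kappa^2}{nq^c(1-q^c)}=o(\log m).$$
By (2), this contradicts $T(n,q^c,r)\le\lambda_C/\binom mc=O(1/m)$. Hence $\kappa\gg\log m$. By (14), passing from $c$ to $c+1$ multiplies $\lambda_C$ by at most $maq^\kappa=o(1)$. □

**Proof of Corollary 3** A single row has area $n$, so only areas of at least $n$ matter. Consider a shape with sides $u\le v$ and $uv\ge n$. In either orientation, the expected number of biclusters of this shape is at most
$$(en/v)^{2v}q^{(u-1)v}\le\big((eu)^2q^{u-1}\big)^v.$$
For a large constant $u_0>r_*$ and all $u\ge u_0$, this is at most $2^{-\sqrt n}$. There are at most $n^2$ shapes, so whp a largest bicluster has a side smaller than $u_0$.

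Fix $c<u_0$. By the Chernoff bound and a union bound, whp every bicluster with $c$ columns has area at most $(cq^c+o(1))n$. Since $cq^c<cP_c\le r_*P_{r_*}$, none of these is largest.

For fixed $r<u_0$, Corollary 1 gives, in probability,
$$r\mathbf C_r=nrP_r+\Big(\sqrt{2r^3P_r(1-P_r)}+o(1)\Big)\sqrt{n\log n}.$$
This also holds for $r=1$, where $\mathbf C_1=n$. Only maximizers of $rP_r$ can give the largest area. If $\gamma$ is their common value of $rP_r$, then $r^3P_r(1-P_r)=\gamma r(r-\gamma)$, which is strictly increasing for $r\ge\gamma$. Hence whp the maximum is attained at $r_*$. □
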